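\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\adel}{\alpha_{\mathrm{del}}}
\newcommand{\acur}{\alpha_{\mathrm{cur}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Random Access Without Message Passing for Wireless Control Systems: The Value of Local Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how unstable $M$ plants can be if energy harvesting sensors must keep them mean-square stable over a shared i.i.d.\ fading channel without exchanging messages. The sensors have a common clock, and each sees only its own loop, acknowledgments and channel. Batteries are finite but may be large, and controllers may run a predictor. Let $e^{-\lambda}$ be the decoding error probability given the channel state, and set $\varphi(s)=-\ln\E e^{-s\lambda}$ and $\Gamma_M=\int_{1/M}^1 ds/\varphi(s)$. If $\Gamma_M$ stays bounded, one positive growth rate can be tolerated for every $M$. If $\Gamma_M$ diverges, the critical growth rate is asymptotic to $1/\Gamma_M$, provided that channel states are known with a one-slot delay, simultaneous packets always collide, and $\lambda$ has a finite moment of some positive order. In that setting, outdated channel samples, which predict nothing, raise the limit of the critical rate times $\ln M$ from $-\ln\E e^{-\lambda}$ to $\E\lambda$. For sensors that know the current channel state, and any positive collision probability, we prove that the critical rate is of order $1/\ln M$ if and only if $\E\lambda$ is finite.
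\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, networked control systems, random access, channel state information, mean-square stability.
\end{IEEEkeywords}

\section{Introduction}

Large wireless control installations place many feedback loops on one radio channel. When the sensors live on harvested energy, a central scheduler or a standing exchange of coordination messages is a serious burden. One would like each sensor to decide alone when to transmit, using what it can measure locally. This raises two questions: how many unstable loops can such a network sustain, and how much of the missing coordination can local measurements replace?

The coordinated problem is well understood. Measure the instability of a plant with matrix $A$ by the growth rate $\alpha=2\ln\rho(A)$, where $\rho$ is the spectral radius. If packets are lost independently with probability $e^{-L}$, a single loop with suitable processing is stabilizable when $\alpha<L$ and is not when $\alpha>L$ \cite{gupta}. Liu \emph{et al.} \cite{liu} show that, with a central scheduler, the stability threshold for remote estimation of many plants depends only on the most unstable one. For one energy harvesting sensor, Watkins \emph{et al.} \cite{watkins} give an exact stability test for a fixed policy.

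For decentralized operation, Gatsis, Ribeiro and Pappas \cite{gatsis} convert control requirements into packet success rates and meet them by channel-aware random access. Calvo-Fullana, Ant\'on-Haro, Matamoros and Ribeiro \cite{calvo}, whose model is our starting point, extend that design to energy harvesting sensors that share dual variables. These works give sufficient designs rather than limits. There, as in the throughput literature \cite{qin,adireddy}, channel knowledge serves to pick good slots. A separate line of work studies contention without fading. Sweeping the access probability through all scales isolates one of an unknown number of stations at a cost logarithmic in the network size \cite{decay}, and this cost is unavoidable \cite{newport}; see \cite{cai} for recent results on the role of a common clock. We know of no earlier result that quantifies the effect of local channel knowledge on the number of stabilizable loops.

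In this paper, we show that channel knowledge has a second use: it tells a sensor why it is failing. Failures on a bad channel are explained by fading, whereas failures on a good channel point to collisions. Let $q(h)$ be the decoding probability in channel state $h$, and define
\begin{equation}\label{eq:defs}
\lambda=-\ln\bigl(1-q(h)\bigr),\qquad \varphi(s)=-\ln\E e^{-s\lambda},\qquad \Gamma_M=\int_{1/M}^1\frac{ds}{\varphi(s)}.
\end{equation}
We consider i.i.d.\ fading, a common clock, private acknowledgments, freely designed controllers and sufficiently large finite batteries. Our results, collected in Theorem~\ref{thm:main}, are as follows.
\begin{itemize}
\item If $\Gamma_\infty<\infty$, any number of loops with a fixed small growth rate can be stabilized without messages.
\item If $\Gamma_\infty=\infty$, the critical growth rate for $M$ loops is $(1+o(1))/\Gamma_M$ when channel states are delayed by one slot, simultaneous packets always collide, and $\E\lambda^\delta<\infty$ for some $\delta>0$. In particular, if $\E\lambda<\infty$, the largest number of loops is $\exp((\E\lambda+o(1))/\alpha)$ as $\alpha\to0$. Without channel knowledge, $\E\lambda$ is replaced by $L=\varphi(1)$, which can be smaller by any factor.
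\item With current channel states and partial collisions, as in \cite{calvo}, the critical rate is of order $1/\ln M$ if and only if $\E\lambda<\infty$. Here we do not obtain the exact constant.
\end{itemize}
Delayed samples of i.i.d.\ fading cannot raise the threshold $L$ of a single loop, so their whole benefit is one of coordination. Stale channel knowledge is also known to help in multi-antenna broadcast \cite{maddah}, through a different mechanism.

Our policy borrows the downward sweep of \cite{decay} and the pause after a success used in threshold ALOHA \cite{yavascan}. Its new feature is that each sensor sweeps at a speed proportional to the reliability it has just observed. The converses average over random subsets of sensors at all scales, as in lower bounds for radio networks \cite{alon}. We combine this with Finner's inequality \cite{finner} and, for current channel states, with a coupling that no individual sensor can detect.

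Section~\ref{sec:model} presents the model. Section~\ref{sec:comm} reduces converse bounds to an outage problem and solves a special case. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:stab} proves the main results. Section~\ref{sec:num} evaluates them for specific channels, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{Control Model}

Plant $i\in\{1,\dots,M\}$ evolves as
\begin{equation}
x_i[t+1]=A_ix_i[t]+B_iu_i[t]+w_i[t],\qquad x_i[0]=0,
\end{equation}
where $(A_i,B_i)$ is stabilizable and $w_i[t]$ is i.i.d.\ zero-mean Gaussian with covariance $C_i\succ0$. Its growth rate is $\alpha_i=2\ln\rho(A_i)$. Sensor $i$ measures $x_i[t]$ and may send it to controller $i$. We write $\gamma_i[t]=1$ if the packet is received and $\gamma_i[t]=0$ otherwise. The input $u_i[t]$ may be any function of the packets received by controller $i$ up to slot $t$ and of their reception times. The switched model of \cite{calvo} is the choice $u_i[t]=\gamma_i[t]K_ix_i[t]$.

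\subsection{Communication Model}

Let $z_i[t]\in\{0,1\}$ indicate a transmission, which costs one unit of energy. The battery starts full and obeys
\begin{equation}\label{eq:battery}
z_i[t]\le b_i[t],\qquad b_i[t+1]=\min\{b_i[t]-z_i[t]+e_i[t],\,b^{\max}\}.
\end{equation}
The harvests $e_i[t]\ge0$ are i.i.d.\ over sensors and slots and are not almost surely zero. Hence $E_0=-\ln\E\exp(-e_i[t])$ is positive.

The channel states $h_i[t]$ are also i.i.d.\ over sensors and slots. Each pair of simultaneous packets collides, independently, with probability $q_c\in(0,1]$, and a collision destroys both. A packet that suffers no collision is decoded with probability $q(h_i[t])$. Under independent access decisions, this gives the reception probabilities of \cite{calvo}. Noises, harvests, channel states, and the coins that decide collisions and decoding are mutually independent.

We assume $0<\E q(h)<1$ and write $\lambda_i[t]=-\ln(1-q(h_i[t]))\in[0,\infty]$. On $s>0$, the function $\varphi$ in \eqref{eq:defs} is finite, positive, nondecreasing and concave. The ratio $\varphi(s)/s$ increases to $\E\lambda$ as $s\downarrow0$. We put $L=\varphi(1)$.

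The sensors know $M$, their indices, the statistics and the slot number. Sensor $i$ may base $z_i[t]$ on the history of its own plant, battery and harvests, on its acknowledgments $\gamma_i[0],\dots,\gamma_i[t-1]$, and on its own channel states. With \emph{delayed} knowledge it sees $h_i[0],\dots,h_i[t-1]$. With \emph{current} knowledge it also sees $h_i[t]$. It observes nothing else. All sensors and controllers may share a random seed, independent of everything above, although our policies do not need one.

\subsection{Control Performance}

A system is \emph{stabilizable} if some finite battery size, access policy and controllers give $\sup_t\E\|x_i[t]\|^2<\infty$ for all $i$. The \emph{critical rate} $\adel(M)$ is the supremum of the numbers $\alpha$ such that every system of $M$ loops with $\max_i\alpha_i<\alpha$ is stabilizable with delayed knowledge. We define $\acur(M)\ge\adel(M)$ in the same way for current knowledge.

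The following standard argument turns stability into a requirement on runs of lost packets.

\begin{proposition}[Control performance abstraction]\label{prop:abs}
Suppose that the access decisions do not depend on the plant noises. Suppose also that, for some $c<\infty$ and $\beta>\alpha_i$, the probability that controller $i$ receives nothing during any given $d$ consecutive slots is at most $ce^{-\beta d}$. Then some controller makes $\sup_t\E\|x_i[t]\|^2$ finite.
\end{proposition}
\begin{proof}
Drop the index $i$ and choose $K$ with $\rho(A+BK)<1$. Let $\hat x[0]=0$. For $t\ge1$, let $\hat x[t]=x[t]$ upon reception and $\hat x[t]=A\hat x[t-1]+Bu[t-1]$ otherwise. Apply $u[t]=K\hat x[t]$. The error $\xi=x-\hat x$ satisfies $\xi[t]=(1-\gamma[t])(A\xi[t-1]+w[t-1])$. Since $\gamma$ is independent of $w$,
\[
\E\|\xi[t]\|^2\le c\,\tr(C)\sum_{d\ge1}\|A^{d-1}\|^2e^{-\beta d}<\infty .
\]
Finally, $x[t+1]=(A+BK)x[t]-BK\xi[t]+w[t]$ is a stable recursion whose input has bounded second moment.
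\end{proof}

\section{Random Access Communication Without Messages}\label{sec:comm}

The design of \cite{calvo} supports a number of loops that is at most of order $1/\alpha$ for small $\alpha$. It requires a success rate $p_i>1-e^{-\alpha_i}$ for loop $i$, and its constraints imply $q_cp_i\le y_i\prod_{j\ne i}(1-y_j)$ with $y_i=q_c\E z_i$. These products sum to at most one, so $M\le 1/(q_c(1-e^{-\alpha}))$ when all $\alpha_i\ge\alpha>0$. That design uses a fixed controller and targets a prescribed decay rate. If only stability is required, Proposition~\ref{prop:abs} shows that the average success rate is immaterial and that long outages are what matter.

\subsection{Outage Events}

A family of \emph{rules} specifies each $z_i[t]$ as a deterministic function of the channel states available to sensor $i$ at slot $t$. Fix a horizon $d$. For a nonempty set $S$ of sensors, let $O_S$ be the event that no packet is received in slots $0,\dots,d-1$ when the members of $S$ follow their rules and all other sensors are silent.

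\begin{lemma}\label{lem:outage}
Suppose that for every $d$ and every family of rules there is a nonempty $S$ with $\Pr(O_S)\ge e^{-\beta d}$. Then no system with $\min_i\alpha_i>\beta$ is stabilizable, even with unlimited energy. In particular, the critical rate is at most $\beta$.
\end{lemma}
\begin{proof}
Fix a policy and controllers, and let $\mathcal G$ be generated by the seed, the noises and the harvests. Run a copy of each loop with the same random variables, but with $\gamma_i[t]$ forced to zero. In the copy, the inputs depend only on the seed, so the state $\tilde x_i[d]$ is $\mathcal G$-measurable. Given $\mathcal G$, the access decisions of the copies form a family of rules.

On $O_S$, every packet of a member of $S$ is either undecodable or collides with a packet of another member. Other transmitters cannot undo this. By induction on $t$, the true loops in $S$ agree with their copies on $O_S$. Choosing $S$ as a function of $\mathcal G$, we get
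\[
\sum_i\E\|x_i[d]\|^2\ge e^{-\beta d}\,\E\min_i\|\tilde x_i[d]\|^2 .
\]
Now $\tilde x_i[d]$ is $A_i^{d-1}w_i[0]$ plus an independent term, and $\|A_i^{d-1}\|\ge\rho(A_i)^{d-1}$. Project on a leading left singular vector of $A_i^{d-1}$ and bound the Gaussian density. This gives $\Pr(\|\tilde x_i[d]\|\le r\rho(A_i)^{d-1})\le c_0r$ for all $r>0$, with $c_0$ independent of $d$ and $i$. With $r=1/(2Mc_0)$, the right side above is at least a positive constant times $\exp((\min_i\alpha_i-\beta)d)$, which is unbounded.
\end{proof}

A single sensor always has $\Pr(O_{\{1\}})\ge e^{-Ld}$, so $\acur(M)\le L$. The additional difficulty in a network is that a failing sensor does not know which other sensors are failing with it.

\subsection{Threshold Decoding}

If the channel state determines whether decoding succeeds, a failure on a good channel proves that a collision took place. This removes the difficulty completely.

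\begin{proposition}\label{prop:onoff}
If $q(h)\in\{0,1\}$ and $e_i[t]\ge1$ almost surely, then $\acur(M)=L$ for every $M$.
\end{proposition}
\begin{proof}
Only the lower bound remains. Fix an integer $G>2M$. A sensor that is \emph{ready} transmits exactly when $q(h_i[t])=1$. Sensor $i$ pauses for $G^i$ slots after a failed attempt, sleeps for $G^{M+1}$ slots after a success, and is ready otherwise.

Consider $d$ consecutive slots in which sensor $j$ has no success. After the first $G^{M+1}$ of them, $j$ is not asleep. Take a later slot in which nobody is ready, and let $i$ be the smallest index of a sensor that is not asleep. It is pausing after a collision with some sensor $k$. If $k>i$, the slot lies within $G^{k-1}$ slots after an attempt of $k$, and these attempts are more than $G^k$ apart. If $k<i$, then $k$ is now asleep. The slot then lies within $G^M$ slots after a success of $k$, and these successes are more than $G^{M+1}$ apart. So at most $2Md/G+O(1)$ slots have no ready sensor. Also, at most $Md/G+M$ slots contain an attempt.

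Let $I_t$ indicate an attempt in slot $t$, and let $0<\eta<1-e^{-L}$. If some sensor is ready, then $I_t=0$ has conditional probability at most $e^{-L}$. The product of $\eta^{I_t}/(e^{-L}+\eta)$ over such slots thus has mean at most one. By Markov's inequality, $j$ has no success with probability at most a constant times
\[
\eta^{-Md/G}(e^{-L}+\eta)^{(1-2M/G)d}.
\]
Take $\eta$ small, then $G$ large, and apply Proposition~\ref{prop:abs}.
\end{proof}

When $q(h)<1$, a failure is only statistical evidence of a collision. The next section shows how to use such evidence.

\section{Random Access Algorithm}\label{sec:alg}

The algorithm has real parameters $\eps\in(0,1/4]$, $a>0$ and $Y>0$, and positive integer parameters $N>Y/a$, $R$ and $W$. Put $D=N^2$. Time is divided into \emph{frames} of $N$ \emph{stages}. A stage contains one \emph{burst} for each vector $v\in\{1,\dots,D\}^M$, in a fixed order, and a burst lasts $R$ slots. A frame therefore has $N_b=ND^M$ bursts and $F=RN_b$ slots.

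\begin{algorithm}[ht]
\caption{Channel-paced sweep (sensor $i$, one frame).}\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{Initialize:} If acknowledged in one of the previous $W$ frames, sleep through this frame. Otherwise the sensor is \emph{awake}. Set $p_i:=1$, and allow at most $\lfloor b_i\rfloor$ transmissions in this frame, where $b_i$ is the present battery level.
\State \textbf{Step 1:} In the current stage, claim the bursts with $v_i\le Dp_i$. Transmit in all their slots while the allowance lasts.
\State \textbf{Step 2:} Average $\min\{\lambda_i[t],Y\}$ over each claimed burst. Let $m_i$ be the $\lceil\eps^2p_iD^M\rceil$-th smallest of these averages.
\State \textbf{Step 3:} Set $p_i:=\bigl\lceil Dp_i\bigl(1-m_i/(aN)\bigr)\bigr\rceil/D$.
\State \textbf{Step 4:} If a stage remains, go to Step 1.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sweep} uses only delayed knowledge. Listing all vectors $v$ reproduces exactly the frequencies of independent access with probabilities $p_i$. Step 3 lowers $p_i$ quickly when the channel has been reliable and slowly when it has not.

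\subsection{Energy Causality}

\begin{proposition}[Energy causality]\label{prop:energy}
Let $b^{\max}=2F$. Then Algorithm~\ref{alg:sweep} satisfies $z_i[t]\le b_i[t]$ in every slot. A sensor that harvests $H$ units during a frame starts the next frame with at least $\min\{H,F\}$ units.
\end{proposition}
\begin{proof}
By \eqref{eq:battery}, $b_i[t+1]\ge b_i[t]-z_i[t]$, and the spending in a frame is at most the initial level. This gives causality. If the battery does not overflow during the frame, it ends with at least $H$ units. If it overflows, it ends with at least $2F-F$ units.
\end{proof}

\section{Stability Analysis}\label{sec:stab}

We first bound the rates that Algorithm~\ref{alg:sweep} tolerates. We then prove converses for delayed and for current knowledge, and combine the three bounds.

\subsection{Achievable Growth Rates}

Let $\varphi_Y$, $L_Y$ and $\Gamma_{M,Y}$ be defined as before, with $\min\{\lambda,Y\}$ in place of $\lambda$. Choose
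\begin{equation}\label{eq:a}
a=\Bigl(\Gamma_{M,Y}+\frac{2}{\eps^3L_Y}\Bigr)^{-1},\qquad \beta=(1-3\eps)a .
\end{equation}
The function $I(x)=\max_{0\le s\le1}\{\varphi_Y(s)-sx\}$ is nonnegative, continuous and nonincreasing. Within a frame, let $\bar\lambda_{i,b}$ be the average of $\min\{\lambda_i[t],Y\}$ over burst $b$. Define
\[
J=\frac1{N_b}\sum_{b}\sum_{i=1}^M I(\bar\lambda_{i,b}),\qquad
X=\frac1{N_b}\sum_b\sum_{i=1}^M\bar\lambda_{i,b}\,\mathbb I\{i\text{ is the only claimant of }b\}.
\]
Thus $J$ measures how unlikely the fading is, and $X$ measures how unlikely it is that all uncontested packets are lost. The next lemma shows that one of the two is always large.

\begin{lemma}\label{lem:path}
Let $N$ be sufficiently large. For every nonempty set of awake sensors and every realization of the channel states, either $J\ge\beta$, or else $X\ge\beta$ and no sensor claims more than $\eps F$ slots.
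\end{lemma}
\begin{proof}
Sums and products over sensors run over the awake ones. Constants in $O(\cdot)$ depend only on $M$, $Y$ and $a$. Let $p_i(r)$ and $m_i(r)$ be the values in stage $r=0,\dots,N-1$, and let $p_i(N)$ be the final level. Put
\[
\Delta_i(r)=p_i(r)-p_i(r+1),\quad \Lambda_r=\sum_ip_i(r),\quad \Pi(r)=\prod_j(1-p_j(r)),\quad \Pi_i(r)=\prod_{j\ne i}(1-p_j(r)).
\]
Step 3 gives $0\le\Delta_i=O(1/N)$ and
\begin{equation}\label{eq:step}
a\Delta_i\le p_im_i/N\le a(\Delta_i+N^{-2}).
\end{equation}
In a stage, sensor $i$ claims a fraction $p_i$ of the bursts and is the only claimant of a fraction $p_i\Pi_i$. Among its claimed bursts, a fraction at least $\eps^2$ have average at most $m_i$, and a fraction less than $\eps^2$ have average below $m_i$. Hence
\begin{equation}\label{eq:JX}
J\ge\frac{\eps^2}{N}\sum_r\sum_ip_iI(m_i),\qquad
X\ge\frac1N\sum_r\sum_ip_im_i(\Pi_i-\eps^2)^+ .
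\end{equation}

\emph{Case 1: some sensor $i$ claims more than $\eps F$ slots.} Then $N^{-1}\sum_rp_i(r)>\eps$. Use $I(m)\ge L_Y-m$, \eqref{eq:step} and $\sum_r\Delta_i\le1$. Since $\eps^3L_Y\ge2a$, we obtain
\[
J\ge\eps^2(\eps L_Y-a)-O(1/N)\ge a-O(1/N).
\]

\emph{Case 2: $\Lambda_N>\eps$.} Then $\Lambda_r\in(\eps,M]$ for all $r$. For $\Lambda\ge\eps$, let $s(\Lambda)$ be the least $s\in[1/M,1]$ with $\Lambda\varphi_Y(s)\ge\eps L_Y$. This function is nonincreasing. For $s\ge1/M$, the inequality $s(\Lambda)>s$ forces $\Lambda<\eps L_Y/\varphi_Y(s)$. Integrating over level sets gives
\[
\sum_rs(\Lambda_r)(\Lambda_r-\Lambda_{r+1})\le\int_\eps^Ms(\Lambda)\,d\Lambda\le1+\eps L_Y\Gamma_{M,Y}.
\]
Insert $I(m)\ge\varphi_Y(s(\Lambda_r))-s(\Lambda_r)m$ into \eqref{eq:JX}, and use \eqref{eq:step} and \eqref{eq:a}:
\[
J\ge\eps^2\bigl[\eps L_Y-a(1+\eps L_Y\Gamma_{M,Y})\bigr]-O(1/N)=(2-\eps^2)a-O(1/N).
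\]

\emph{Case 3: neither of the above.} The sequence $\Pi(r)$ is nondecreasing, with $\Pi(0)=0$ and $\Pi(N)\ge1-\Lambda_N\ge1-\eps$. Changing one factor at a time shows that
\[
\Pi(r+1)-\Pi(r)\le\sum_i\Delta_i(r)\Pi_i(r)+O(N^{-2})=O(1/N).
\]
Let $r_0$ be the first index with $\Pi(r_0)\ge\eps$, so that $\Pi(r_0)\le\eps+O(1/N)$. For $r\ge r_0$ we have $\Pi_i\ge\eps$, and hence $\Pi_i-\eps^2\ge(1-\eps)\Pi_i$. By \eqref{eq:step} and \eqref{eq:JX},
\[
X\ge a(1-\eps)\sum_{r\ge r_0}\sum_i\Delta_i\Pi_i\ge a(1-\eps)(1-2\eps)-O(1/N).
\]
In each case the leading term is strictly larger than $\beta$, which proves the lemma.
\end{proof}

Case 3 explains Step 3. With that update, the reliability accumulated in uncontested bursts telescopes, whatever the number of contenders and however different their channels are.

\begin{proposition}[Achievability]\label{prop:ach}
For every $M$ and every $0<\eps\le\min\{1/4,\,E_0/(1+L)\}$,
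\begin{equation}\label{eq:ach}
\adel(M)\ge\frac{1-3\eps}{\Gamma_M+2/(\eps^3L)} .
\end{equation}
\end{proposition}
\begin{proof}
As $Y\to\infty$, we have $\varphi_Y\uparrow\varphi$, so $\beta$ tends to the right side of \eqref{eq:ach}. It therefore suffices to fix $Y$ and prove $\adel(M)\ge\beta$. Fix $N$ as in Lemma~\ref{lem:path}, and take $b^{\max}=2F$.

Number the frames from zero. For $f\ge1$, let $\mathcal F_f$ be generated by the channel states and coins before frame $f$ and by the harvests before frame $f-1$. Decisions in a frame do not depend on the harvests of that frame. So the receptions before frame $f$ and the awake set in frame $f$ are $\mathcal F_f$-measurable. Suppose that this set is nonempty.

By Chernoff's bound and $\beta\le\eps L$, the conditional probability that some sensor harvests less than $\eps F$ in frame $f-1$ is at most $Me^{-(E_0-\eps)F}\le Me^{-\beta F}$. Outside this event, every sensor starts frame $f$ with at least $\eps F$ units, by Proposition~\ref{prop:energy}. Given also the channel states of frame $f$, the probability that the frame has no reception is then at most
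\[
\exp\bigl(-(R-1)N_b(\beta-J)\bigr).
\]
This is trivial if $J\ge\beta$. Otherwise Lemma~\ref{lem:path} shows that all claimed slots are used, and the probability is at most $e^{-FX}\le e^{-F\beta}$.

Chernoff's bound gives $\Pr(\bar\lambda_{i,b}\le x)\le e^{-RI(x)}$. As $I$ is continuous and nonincreasing, $\Pr(I(\bar\lambda_{i,b})\ge y)\le e^{-Ry}$ for $y>0$. Integrating, $\E\exp((R-1)I(\bar\lambda_{i,b}))\le R$. The $MN_b$ averages are independent, so
\[
\Pr(\text{no reception in frame }f\mid\mathcal F_f)\le R^{MN_b}e^{-(R-1)N_b\beta}+Me^{-\beta F}.
\]
Given $0<\beta'<\beta$, fix $R$ so large that this is at most $e^{-\beta'F}$.

Now take a window of $d$ slots and a sensor $i$. Discard the incomplete frames and the first $W$ complete ones. This leaves $n\ge d/F-W-2$ consecutive frames. If $i$ has no success in the window, it is awake in all of them. Let $I_f$ indicate a reception, from any sensor, in frame $f$. For $\eta\in(0,1)$, successive conditioning gives
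\[
\E\prod_f\eta^{I_f}\,\mathbb I\{i\text{ is awake in frame }f\}\le(e^{-\beta'F}+\eta)^n .
\]
The sleep rule forces $\sum_fI_f\le M(n/W+1)$. So $i$ has no success with probability at most $\eta^{-M(n/W+1)}(e^{-\beta'F}+\eta)^n$. Taking $\eta$ small and then $W$ large brings the decay rate in $d$ arbitrarily close to $\beta'$. Proposition~\ref{prop:abs} completes the proof.
\end{proof}

\subsection{Converse for Delayed Channel Knowledge}

For a measurable $\omega:(0,1)\to[0,1]$ that is not almost everywhere zero, give each nonempty set $S$ of sensors the weight
\begin{equation}\label{eq:nu}
\nu(S)=\int_0^1u^{|S|}(1-u)^{M-|S|}\,\omega(u)\frac{du}{u},\qquad\text{and put}\qquad \sigma_k=\int_0^1(1-u)^{k-1}\omega(u)\,du .
\end{equation}
If $i\in T$ and $|T|=k$, the sets with $S\cap T=\{i\}$ have total weight $\sigma_k$. In particular, the sets containing $i$ have weight $\sigma_1\le1$. Grouping the sets by their least element gives $\sum_S\nu(S)=\sum_{k\le M}\sigma_k$.

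We use Finner's inequality \cite{finner} in the following form. Let $V_1,\dots,V_M$ be independent random elements, let $g_S\ge0$ be a function of $(V_i)_{i\in S}$, and let nonnegative weights satisfy $\sum_{S\ni i}\nu(S)\le1$ for all $i$. Then $\E\prod_Sg_S^{\nu(S)}\le\prod_S(\E g_S)^{\nu(S)}$.

\begin{proposition}[Converse, delayed knowledge]\label{prop:del}
Let $q_c=1$. For every $M$ and $\omega$,
\begin{equation}\label{eq:del}
\adel(M)\le\frac{\max_{k\le M}k\varphi(\sigma_k)}{\sum_{k\le M}\sigma_k}.
\end{equation}
If moreover $\Gamma_\infty=\infty$ and $\E\lambda^\delta<\infty$ for some $\delta>0$, then $\limsup_M\adel(M)\Gamma_M\le1$.
\end{proposition}
\begin{proof}
Fix a family of rules. Let $T_t$ be the set of sensors that transmit in slot $t$, and let $V_i=(h_i[t])_{t<d}$. Then $\Pr(O_S)=\E g_S$, where
\[
g_S=\prod_{t<d}\ \prod_{i:\,S\cap T_t=\{i\}}e^{-\lambda_i[t]}
\]
depends only on $(V_i)_{i\in S}$. Finner's inequality gives
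\[
\prod_S\Pr(O_S)^{\nu(S)}\ge\E\prod_{t<d}\prod_{i\in T_t}e^{-\sigma_{|T_t|}\lambda_i[t]}\ge\exp\Bigl(-d\max_{k\le M}k\varphi(\sigma_k)\Bigr).
\]
The second step follows by successive conditioning, because $T_t$ is determined by earlier channel states. The largest $\Pr(O_S)$ is at least the weighted geometric mean, so Lemma~\ref{lem:outage} yields \eqref{eq:del}.

For the second claim we may take $\delta\le1$. From $1-e^{-x}\le x^\delta$ we get $\varphi(s)\le e^Ls^\delta\E\lambda^\delta$ on $(0,1]$. Also, $\lambda$ is finite and not almost surely zero. Hence $\varphi$ is an increasing bijection from $(0,1]$ to $(0,L]$. Its inverse is convex and tends to zero at zero. So
\[
\chi(y)=\varphi^{-1}(Ly)/y,\qquad 0<y\le1,
\]
is nondecreasing and at most one. The bound on $\varphi$ shows that $\chi(y)\ge cy^{1/\delta}$ for some $c>0$.

Fix $\eps>0$. Choose $k_0$ such that $\exp(-k^{\eps/(1+\eps)})\le\eps\chi(1/k)$ for all $k\ge k_0$, and let
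\[
\omega(u)=\chi(u^{1+\eps})\,\mathbb I\{u\le1/k_0\}.
\]
The number $k\sigma_k$ is the mean of $\omega$ under the density $k(1-u)^{k-1}$. The range $u\le k^{-1/(1+\eps)}$ contributes at most $\chi(1/k)$. The remaining range contributes nothing if $k<k_0$, and at most $\exp(-k^{\eps/(1+\eps)})$ otherwise. Thus $\sigma_k\le(1+\eps)\varphi^{-1}(L/k)$. By concavity, $k\varphi(\sigma_k)\le(1+\eps)L$ for all $k$.

For the denominator, use $\omega\le1$ and $\int_{1/M}^1(1-u)^M\,du/u\le1$, and substitute $y=u^{1+\eps}$:
\[
\sum_{k\le M}\sigma_k=\int_0^1\bigl(1-(1-u)^M\bigr)\omega(u)\frac{du}u\ge\frac1{1+\eps}\int_{1/M}^1\frac{\varphi^{-1}(Ly)}{y^2}\,dy-1-\ln k_0 .
\]
Write $\varphi^{-1}(Ly)=\int_0^1\mathbb I\{\varphi(s)\le Ly\}\,ds$, and note that $\varphi(s)\ge L/M$ for $s\ge1/M$. By Fubini's theorem, the last integral in the display is at least $\int_{1/M}^1(L/\varphi(s)-1)\,ds\ge L\Gamma_M-1$. Hence $\limsup_M\adel(M)\Gamma_M\le(1+\eps)^2$, and $\eps$ is arbitrary.
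\end{proof}

\subsection{Converse for Current Channel Knowledge}

With current knowledge, sensors can transmit only in exceptionally reliable slots, and the preceding proof fails. We instead correlate the channels so that such transmissions occur in pairs, while the law seen by each sensor does not depend on $S$.

Let $\pi_k$ be the probability that each of $k\ge2$ simultaneous packets collides with another one. Since $\pi_k\ge\max\{q_c^{k-1},\,1-k(1-q_c)^{k-1}\}$, the constant
\[
\kappa=\sup_{k\ge2}\,k\ln(1/\pi_k)
\]
is finite. It vanishes when $q_c=1$. Define $\psi(0)=0$ and $\psi(k)=1/k$ for $k\ge1$. We append to each channel state an independent uniform variable, which the rules ignore and which breaks ties in $\lambda$.

Consider one slot. Let $P'$ be a law for the channel state, with the appended variable still independent and uniform, under which $\lambda$ has finite mean $\bar\lambda$. Sensor $i\in S$ transmits when $h_i\in Z_i$. Put $p_i=P'(Z_i)$ and $n(x)=|\{i\in S:p_i>x\}|$. Let $P'_S$ be the product law, and let $\Psi$ be the mean of $\psi(\sum_{i\in S}z_i)$ under it. Finally, let $e^{-\ell}$ be the probability of no reception given the channel states.

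\begin{lemma}[Pairing]\label{lem:pair}
There are numbers $\theta_l\ge0$, depending only on $P'$ and satisfying $\sum_{l\ge1}\theta_l\le73\bar\lambda$, and a joint law $Q$ with all marginals equal to $P'$, such that
\begin{align}
\Var_Q\sum_{i\in S}g_i(h_i)&\le3\sum_{i\in S}\Var_{P'}g_i\quad\text{for all bounded }g_i,\label{eq:var}\\
\KL(Q\|P'_S)+\E_Q\ell&\le(4+2\kappa)\sqrt\Psi+\sum_{l\ge1}\theta_l\,\psi\bigl(n(2^{-l})\bigr),\label{eq:cost}
\end{align}
where $\KL$ denotes relative entropy.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\Pi=\prod_j(1-p_j)$ and $\Pi_i=\prod_{j\ne i}(1-p_j)$. Sensor $i$ transmits alone with probability $s_i=p_i\Pi_i$, and $s=\sum_is_i\le\Psi\le1$. If $s=0$, take $Q=P'_S$, for which $\E_Q\ell\le\kappa\Psi$. Otherwise, lay intervals of lengths $s_i$ side by side in $[0,s]$. Let $s_i^-$ and $s_i^+$ be the lengths of the parts of interval $i$ in the two halves of $[0,s]$. At most one index, called $i_*$, has both parts positive. For $i\ne j$, set
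\[
y_{ij}=\frac2s(s_i^-s_j^++s_j^-s_i^+)\le\frac{2s_is_j}{s},\qquad r_i=\sum_{j\ne i}y_{ij}=s_i-\frac{4s_i^-s_i^+}{s}.
\]
Then $r_i=s_i$ for $i\ne i_*$, and $0\le s_i-r_i\le s_i^2/s$ for all $i$. Moreover, $r_i\le\sum_{j\ne i}r_j\le s-s_i\le1-p_i$.

Let $Z_i'\subseteq Z_i$ consist of the states with the largest $\lambda$ and have probability $p_i'=p_ir_i/s_i$, taken as zero if $s_i=0$. Thus $r_i=p_i'\Pi_i$. Let $\mu_i^1$ and $\mu_i^0$ be $P'$ conditioned on $Z_i'$ and on the complement of $Z_i$, respectively. Define
\[
Q=P'_S+\sum_{i<j}y_{ij}\,(\mu_i^1-\mu_i^0)\otimes(\mu_j^1-\mu_j^0)\otimes\bigotimes_{k\ne i,j}\mu_k^0 .
\]
If $y_{ij}>0$, then $r_i,r_j,\Pi>0$, so the conditional laws in that term exist. The negative terms remove exactly the mass $r_i$ that $P'_S$ gives to the event that $h_i\in Z_i'$ and all others are silent. Hence $Q$ is a probability law, and its marginals are $P'$.

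\emph{Variance.} Let $\Delta_i=\int g_i\,d\mu_i^1-\int g_i\,d\mu_i^0$, taken as zero if $r_i=0$. The covariance of $g_i$ and $g_j$ is $y_{ij}\Delta_i\Delta_j$, and $\sum_{i\ne j}y_{ij}\Delta_i\Delta_j\le\sum_ir_i\Delta_i^2$. Since $r_i\le\min\{p_i',1-p_i\}$, we have $\Var g_i\ge r_i\Delta_i^2/2$. This proves \eqref{eq:var}.

\emph{Relative entropy.} The density of $Q$ exceeds one only on the event of total silence and on the events that $h_i\in Z_i'$, $h_j\in Z_j'$ and all others are silent. It is constant on each of these. An event of mass $m$ that gains mass $y$ contributes
\[
(m+y)\ln(1+y/m)\le y+y\sqrt{y/m}.
\]
The event for the pair $\{i,j\}$ has $m=r_ir_j/\Pi$ and $y=y_{ij}$. So $y/m\le2/s$ if the pair excludes $i_*$, and $y/m\le2/r_{i_*}$ if it includes $i_*$. Total silence has $m=\Pi$ and $y=\sum_{i<j}y_{ij}\le s/2$. Here too $y/m\le2/s$, because $\sum_{i<j}s_is_j/\Pi$ is the probability of exactly two transmissions. Altogether,
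\[
\KL(Q\|P'_S)\le s+\sqrt{2s}+\sqrt{2r_{i_*}}\le4\sqrt\Psi,
\]
where the term with $i_*$ is absent if there is no such index.

\emph{Several transmitters.} With $k\ge2$ transmitters, $\ell\le\kappa/k$. These outcomes contribute at most $\kappa\Psi+\kappa s/4\le2\kappa\sqrt\Psi$ to $\E_Q\ell$.

\emph{One transmitter.} Under $Q$, only $i_*$ can transmit alone, and only with a state in $Z_{i_*}\setminus Z_{i_*}'$. Write $p=p_{i_*}$ and $p'=p_{i_*}'$. Let $\lambda^*$ be the nonincreasing rearrangement on $(0,1)$ of $\lambda$ under $P'$. By the choice of $Z_{i_*}'$, the contribution to $\E_Q\ell$ is at most
\[
\Pi_{i_*}\int_{p'}^p\lambda^*(x)\,dx .
\]
If $p>1/2$, this is at most $2^{1-n(1/2)}\bar\lambda\le\bar\lambda\,\psi(n(1/2))$. We set $\theta_1=\bar\lambda$.

If $p\le1/2$, take $x=2^{-l}<p$ and $n=n(x)\ge1$. We claim that $[p',p]\cap[x,2x]$ has length at most $36x/n$. This is clear if $n\le8$ or if the intersection is empty. Otherwise $n\ge9$ and $p'\le2x$. Since $s_j=\Pi p_j/(1-p_j)$ for all $j$,
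\[
\frac{p-p'}{p}\le\frac{s_{i_*}}{s}\le\frac{2p}{2p+(n-1)x}.
\]
Together with $p'\le2x$, this gives $(n-5)p\le2(n-1)x$, so $p\le4x$. Therefore $p-p'\le32x/(n-1)\le36x/n$, as claimed. The contribution is thus at most $\sum_{l\ge2}\theta_l\psi(n(2^{-l}))$, with $\theta_l=36\cdot2^{-l}\lambda^*(2^{-l})$. Since $\sum_l2^{-l}\lambda^*(2^{-l})\le2\bar\lambda$, the proof is complete.
\end{proof}

Pairing correlates the histories of the sensors, and a policy could try to exploit this in later slots. Inequality \eqref{eq:var} limits what it can gain, uniformly in time. Write $H_M=\sum_{k\le M}1/k$.

\begin{proposition}[Converse, current knowledge]\label{prop:cur}
For every $M$ and every $q_c\in(0,1]$,
\[
\acur(M)\le\frac{36+18\kappa+657\,M\varphi(1/M)}{H_M}.
\]
\end{proposition}
\begin{proof}
Let $P$ be the true law of a channel state, and let $dP'/dP=\exp(\varphi(1/M)-\lambda/M)$. Under $P'$ the mean $\bar\lambda$ is finite, and
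\begin{equation}\label{eq:tilt}
\bar\lambda+M\KL(P'\|P)=M\varphi(1/M).
\end{equation}
Fix a family of rules. For each $S$, build a law $Q_S$ for the channel states of $S$ slot by slot, applying Lemma~\ref{lem:pair} conditionally on the joint past. The construction in that lemma is explicit and depends measurably on the past. Under $Q_S$, the sequence of each single sensor is i.i.d.\ with law $P'$. The quantities of the lemma now depend on the past, and we write them as $p_i[t]$, $n_t$ and $\Psi_t$. Note that $p_i[t]$ depends only on the past of sensor $i$. Jensen's inequality after the change of measure, the chain rule for relative entropy, and \eqref{eq:cost} give
\begin{equation}\label{eq:gibbs}
-\ln\Pr(O_S)\le d|S|\KL(P'\|P)+\sum_{t<d}\E_{Q_S}\Bigl[(4+2\kappa)\sqrt{\Psi_t}+\sum_l\theta_l\,\psi\bigl(n_t(2^{-l})\bigr)\Bigr].
\end{equation}

Let $\zeta_i\in\{0,1\}$ be any function of the sequence of sensor $i$. Its Doob martingale with respect to that sensor's history is also a martingale for the joint history under $Q_S$, because all conditional marginals are $P'$. Apply \eqref{eq:var} to the increments in each slot and sum over slots. This gives
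\[
\Var_{Q_S}\sum_{i\in S}\zeta_i\le3\sum_{i\in S}\Var\zeta_i\le3\sum_{i\in S}\E\zeta_i ,
\]
where $\E\zeta_i$ does not depend on $S$. The same holds if the last slot involved is drawn from the product law.

Now let $S$ contain each sensor independently with probability $u$, and put $\Lambda=\sum_{i=1}^M\E\zeta_i$. The count $Z=\sum_{i\in S}\zeta_i$ has mean $u\Lambda$ and, by the law of total variance, variance at most $4u\Lambda$. If $\Lambda=0$, then $Z=0$. Otherwise, $\psi(Z)\le Z$ and Chebyshev's inequality give
\[
\E\psi(Z)\le\min\Bigl\{u\Lambda,\ \Pr\Bigl(Z\le\frac{u\Lambda}2\Bigr)+\frac2{u\Lambda}\Bigr\}\le\min\Bigl\{u\Lambda,\frac{18}{u\Lambda}\Bigr\}.
\]
Consequently,
\begin{equation}\label{eq:nine}
\int_0^1\E\psi(Z)\frac{du}u\le2\sqrt{18}<9,\qquad\int_0^1\sqrt{\E\psi(Z)}\,\frac{du}u\le4\cdot18^{1/4}<9 .
\end{equation}

Sum \eqref{eq:gibbs} with the weights \eqref{eq:nu} for $\omega\equiv1$. These satisfy $\sum_S\nu(S)=H_M$ and $\sum_S\nu(S)|S|=M$. For the terms with $n_t$, apply the first bound in \eqref{eq:nine} to $\zeta_i=\mathbb I\{p_i[t]>2^{-l}\}$. For the term with $\Psi_t$, use Jensen's inequality and the second bound, with $\zeta_i=z_i[t]$ and slot $t$ drawn from the product law. We obtain
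\[
-\frac1d\sum_S\nu(S)\ln\Pr(O_S)\le M\KL(P'\|P)+9(4+2\kappa)+657\bar\lambda .
\]
By \eqref{eq:tilt}, the right side is at most $36+18\kappa+657M\varphi(1/M)$. Divide by $H_M$, pick the $S$ with the largest $\Pr(O_S)$, and apply Lemma~\ref{lem:outage}.
\end{proof}

\subsection{The Critical Growth Rate}

\begin{theorem}[Stability]\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold.
\begin{enumerate}
\item[(a)] If $\Gamma_\infty<\infty$, then $\inf_M\adel(M)>0$.
\item[(b)] If $\Gamma_\infty=\infty$, $q_c=1$ and $\E\lambda^\delta<\infty$ for some $\delta>0$, then
\[
\lim_{M\to\infty}\ \adel(M)\int_{1/M}^1\frac{ds}{-\ln\E\,(1-q(h))^s}=1 .
\]
In particular, $\adel(M)\ln M\to\E\lambda$ when $q_c=1$ and $\E\lambda<\infty$.
\item[(c)] For every $q_c\in(0,1]$,
\[
\E\lambda\le\liminf_{M\to\infty}\acur(M)\ln M\le\limsup_{M\to\infty}\acur(M)\ln M\le36+18\kappa+657\,\E\lambda .
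\]
In particular, $\acur(M)=\Theta(1/\ln M)$ if and only if $\E\lambda<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:ach} with any admissible $\eps$. For (b), let $M\to\infty$ and then $\eps\to0$ in \eqref{eq:ach}, and combine with Proposition~\ref{prop:del}. Since $s/\varphi(s)\to1/\E\lambda$ as $s\downarrow0$, we have $\Gamma_M/\ln M\to1/\E\lambda$, with $1/\infty=0$. This gives the last claim of (b) and, through \eqref{eq:ach}, the lower bound in (c). The upper bound in (c) follows from Proposition~\ref{prop:cur} and $M\varphi(1/M)\le\E\lambda$.
\end{proof}

For $q_c=1$ and under the moment condition, (a) and (b) form an exact criterion: delayed knowledge supports arbitrarily many loops at one positive growth rate if and only if $\int_0^1ds/\varphi(s)$ converges. This has the form of the classical explosion test for branching processes \cite{grey}. By Lemma~\ref{lem:outage}, each upper bound applies to every collection of plants whose growth rates all exceed it, even with unlimited energy. Energy harvesting therefore costs nothing to first order in (b), however small the harvesting rate is.

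\section{Numerical Results}\label{sec:num}

We evaluate Theorem~\ref{thm:main} for three channels, with $q_c=1$ and delayed knowledge. All values come from closed forms rather than simulation.

First, let $h$ be exponential with mean $2$, as in \cite{calvo}, and choose $1-q(h)=\min\{1,e^{-5(h-1/2)}\}$. Then
\[
\E e^{-s\lambda}=1-e^{-1/4}\frac{10s}{1+10s},\qquad L\approx1.23,\qquad\E\lambda=10e^{-1/4}\approx7.79 .
\]
Sensors that ignore their channel states face the constant decoding probability $\E q(h)$. Applied to that channel, part (b) gives a critical rate asymptotic to $L/\ln M$. With delayed knowledge it is asymptotic to $\E\lambda/\ln M$. As $\alpha\to0$, the logarithm of the number of stabilizable loops is thus multiplied by about $6.3$.

Second, let $h$ be the ratio of two independent unit exponentials, a model of a Rayleigh link limited by one external Rayleigh interferer. Then $\Pr(h>y)=1/(1+y)$. With $1-q(h)=e^{-ch}$, we have $\varphi(s)\sim cs\ln(1/s)$ as $s\downarrow0$, and therefore
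\[
\adel(M)\sim\frac{c}{\ln\ln M}.
\]
The number of stabilizable loops is doubly exponential in $1/\alpha$.

Third, keep this decoding function and let $\Pr(h>y)=(1+y)^{-r}$ with $0<r<1$. Now $\varphi(s)$ is of order $s^r$, so $\Gamma_\infty<\infty$. For small $\alpha$, the number of stabilizable loops is unlimited.

These are limits of stability, not performance guarantees. The bound \eqref{eq:ach} approaches its asymptote slowly, and the frames and batteries in our proof grow at least exponentially with $M$. The second moments are finite but can be very large. Some of this is unavoidable, since with $q_c=1$ any policy leaves some loop unserved for $M-1$ consecutive slots.

\section{Conclusions}\label{sec:concl}

We have shown that a sensor's record of its own channel can partly replace the messages used to coordinate random access. For delayed knowledge and full collisions, under a weak moment condition, one integral of the fading law decides whether the number of stabilizable loops is limited, and gives the critical growth rate to first order when it is. For current knowledge and partial collisions, the critical rate is of order $1/\ln M$ exactly when the mean log-reliability $\E\lambda$ is finite. In that model, the exact constant remains open, as does the general order when $\E\lambda=\infty$. It would also be valuable to approach these limits with short frames and small batteries.

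\end{document}
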